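# Best Possible V-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully decentralized cooperative reinforcement learning, agents see a common state and reward but never one another's actions. Jiang and Lu (2023) proved that such agents reach the optimal joint policy in the limit, provided that it is unique and that expectations are computed exactly at every state. We remove both conditions and obtain rates, for agents that know nothing about their teammates and share no random bits. Let there be $S$ states, $A$ joint actions, and effective horizon $H$. Our first operator finds an $\varepsilon$-optimal joint policy from $\tilde O(SAH^4/\varepsilon^2)$ samples, and almost surely finds an exactly optimal one. Our second operator runs along a single trajectory of any MDP. It yields *best possible V-learning* (BVL), whose regret after $T$ steps is $\tilde O(H\sqrt{ST}(\sqrt L+A/\sqrt L))$ for an arbitrary guess $L$ of $A$. Both operators store only $O(S)$ numbers per agent. For episodic tasks, we prove that this dependence on the guess is unavoidable. With more memory, we match the lower bound in every parameter, up to logarithms.

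## 1 Introduction

A cooperative team tries to maximize one shared return. When training is fully decentralized, each member observes the state, the reward, and its own action. The transitions it experiences depend on choices it cannot see, and it may not even know how many teammates it has. Tables indexed by joint actions are then unavailable. They would also be exponentially large in the size of the team.

Best possible Q-learning (BQL) of Jiang and Lu (2023) works with local tables. Its main theorem says that a monotone update leads to the optimal joint policy in stochastic environments. The theorem is asymptotic, and it assumes exact expectations at all states and a unique optimal joint policy. Finite-time results take another route, in which every agent simulates one centralized learner (Brafman and Tennenholtz, 2003). Most recently, Xu, Bi and Chang (2026) obtained regret $\tilde O(\sqrt{\bar H^5SAK})$ over $K$ episodes of length $\bar H$. Their agents agree beforehand on an ordering of the joint actions, and each stores the whole joint Q-table.

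We obtain finite-time guarantees using only state values and the agent's own actions. The agents cannot see *which* joint action they play, but they can agree on *when* to replace it. The **certified best possible operator** replaces it when a random candidate is certified to raise the value. This removes exact expectations and uniqueness from the theorem of Jiang and Lu, and adds a rate (Theorem 2.4). The **online best possible operator** replaces it when its temporal-difference errors have used up a credit. This also removes the need to sample every state, and makes no assumption on reachability or mixing (Theorems 2.8 and 2.9).

The resulting algorithm, BVL, keeps four numbers per state. We know of no earlier $\sqrt T$ regret bound for general tabular MDPs with memory independent of the number of actions, even for one agent. With a guess $L$ of order $A$, its episodic regret is $\tilde O(\sqrt{\bar H^4SAK})$. This improves the bound of Xu, Bi and Chang by $\sqrt{\bar H}$, with $A$ times less memory and no agreed ordering. Without a memory limit we gain another $\sqrt{\bar H}$, and determine up to logarithms what it costs not to know one's teammates (Theorem 4.4).

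## 2 Method

### 2.1 Preliminaries

There are $N$ agents, a set $\mathcal S$ of $S$ states, and finite action sets $\mathcal A_i$. Let $\mathcal A=\prod_i\mathcal A_i$ and $A=|\mathcal A|$. A joint action $\boldsymbol a$ at state $s$ produces a pair $(r,s')\sim P(\cdot\mid s,\boldsymbol a)$, with rewards scaled to $[0,1]$. We write $\mathbb E_{s,\boldsymbol a}$ for expectation over this pair. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$, so that $1+\gamma H=H$. The value of a joint policy is $V^{\boldsymbol\pi}$, and the optimal joint values are $V^*$ and $Q^*$.

All agents run the same program. Agent $i$ is given $\mathcal S$, $\gamma$, $\mathcal A_i$, and private random bits. It observes the common states and rewards. It is not given $N$, its own index, or the other action sets.

Define the gap of a joint action and the regret of a trajectory by

$$\Delta(s,\boldsymbol a)=V^*(s)-Q^*(s,\boldsymbol a),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta(s_t,\boldsymbol a_t).$$

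For a tolerance $\zeta\ge0$, put

$$G_\zeta(s)=\{\boldsymbol a:\Delta(s,\boldsymbol a)\le\zeta\},\qquad A_\zeta=\max_s\frac{A}{|G_\zeta(s)|}\in[1,A].$$

If the agents draw their actions independently and uniformly, the joint action lies in $G_\zeta(s)$ with probability at least $1/A_\zeta$. The algorithms use neither $\zeta$ nor $A_\zeta$. Worst-case bounds follow by taking $\zeta=0$ and using $A_0\le A$. Having several optimal joint actions only improves the bounds. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Certified Best Possible Operator

BQL evaluates an exact expectation at every state. In this subsection the team instead draws sample transitions at every state, which all agents observe.

Agent $i$ holds a table $V$, initially zero, and an arbitrary deterministic policy $\pi_i$. In an *epoch of length* $\ell\ge2$, each agent draws a uniform candidate $a_i(s)$ for every $s$. The team samples $\ell$ transitions from each $(s,\boldsymbol a(s))$. Let $\bar Y$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of the targets $Y=r+\gamma V(s')$ at $s$. For a confidence parameter $\iota\ge1$, set

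$$Q^{\mathrm e}(s)=\bar Y-w,\qquad w=\hat\sigma\sqrt{\frac{2\iota}{\ell}}+\frac{7H\iota}{3(\ell-1)}. \tag{1}$$

At the end of the epoch, for every $s$,

$$\text{if }Q^{\mathrm e}(s)>V(s):\qquad V(s)\leftarrow Q^{\mathrm e}(s),\quad \pi_i(s)\leftarrow a_i(s). \tag{2}$$

We call (1) and (2) the **certified best possible operator**. The table $V$ is nondecreasing and stays in $[0,H]$. It depends only on common observations, so all agents adopt their candidates together. Running sums suffice for (1), so each agent stores $O(S)$ numbers.

**Lemma 2.1.** *Condition on the past and on the candidates. Let $\mu$ and $\sigma^2$ be the mean and variance of $Y$ at $s$. With probability at least $1-5e^{-\iota}$,*

$$\mu-\sigma\sqrt{8\iota/\ell}-18H\iota/\ell\ \le\ Q^{\mathrm e}(s)\ \le\ \mu. \tag{3}$$

*Proof.* The targets are i.i.d. in $[0,H]$. For such samples, Theorem 4 of Maurer and Pontil (2009), applied on both sides, gives $|\bar Y-\mu|\le w$ with probability at least $1-4e^{-\iota}$. Their Theorem 10 gives $\hat\sigma\le\sigma+H\sqrt{2\iota/(\ell-1)}$ with probability at least $1-e^{-\iota}$. On both events, $\mu-2w\le Q^{\mathrm e}(s)\le\mu$ and

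$$2w\le\sigma\sqrt{8\iota/\ell}+\frac{26H\iota}{3(\ell-1)}\le\sigma\sqrt{8\iota/\ell}+\frac{18H\iota}{\ell}.\qquad\square$$

The upper bound in (3) makes $V$ a certificate for the stored joint policy, whether or not there are ties.

**Lemma 2.2.** *If (3) has held at every state in every epoch so far, then $V\le V^{\boldsymbol\pi}$.*

*Proof.* We claim that $V(s)\le\mathbb E_{s,\boldsymbol\pi(s)}[r+\gamma V(s')]$ for all $s$. This holds initially. At an updated state, (3) gives it for the new value and action, with the old table on the right. At other states it holds with the old table by induction. The new table is no smaller, so the claim is preserved. Iterating the Bellman operator of $\boldsymbol\pi$ gives the lemma. $\square$

To measure progress we use a concave function of the value, whose curvature absorbs the variance term in (3).

**Lemma 2.3.** *Let $\ell\ge44H\iota$, $\kappa=\sqrt{11\iota/(H\ell)}$, and $\varphi(x)=x-\kappa x^2$. If (3) holds at $s$, the updated table $V^+$ satisfies*

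$$\varphi(V^+(s))\ge\mathbb E_{s,\boldsymbol a(s)}\big[r+\gamma\varphi(V(s'))\big]-2\kappa H.$$

*Proof.* Since $\kappa\le1/(2H)$, the slope of $\varphi$ on $[0,H]$ lies in $[0,1]$. Also

$$\sigma\sqrt{\frac{8\iota}{\ell}}+\frac{18H\iota}{\ell}\le\kappa\sigma^2+\frac{2\iota}{\kappa\ell}+\frac{9\iota}{\kappa\ell}=\kappa\sigma^2+\kappa H.$$

Thus $V^+(s)\ge\mu-\kappa\sigma^2-\kappa H$, and so

$$\varphi(V^+(s))\ge\varphi(\mu)-\kappa\sigma^2-\kappa H=\mathbb E\varphi(Y)-\kappa H.$$

Write $Y=(1-\gamma)(Hr)+\gamma V(s')$. By concavity, $\varphi(Y)\ge r-\kappa Hr^2+\gamma\varphi(V(s'))$. Since $r^2\le1$, the lemma follows. $\square$

The best epoch length depends on $A$, which is unknown. By Lemma 2.2 an unsuitable length does no harm, so we try all of them.

> **Algorithm 1: certified operator, for each agent $i$.** The inputs are a power of two $n\ge2$ and $\delta\in(0,1)$.
> 1. Set $V\equiv0$ and $\iota=\ln(6Sn/\delta)$. Choose any $\pi_i$.
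> 2. For $\ell=2,4,\dots,n$, perform $n/\ell$ epochs of length $\ell$.
> 3. Output $\pi_i$.

**Theorem 2.4.** *Algorithm 1 uses $Sn\log_2n$ transitions. For each $\zeta\ge0$, with probability at least $1-\delta$,*

$$\|V^*-V^{\boldsymbol\pi}\|_\infty\le H\zeta+20H^2\sqrt{A_\zeta\iota^3/n}. \tag{4}$$

*In particular, $\tilde O(SAH^4/\varepsilon^2)$ transitions give an $\varepsilon$-optimal joint policy. If the algorithm is run for $n=2,4,8,\dots$ with $\delta=1/n$, then almost surely all but finitely many outputs are exactly optimal joint policies.*

*Proof.* We may assume $n>400H^2A_\zeta\iota^3$, since otherwise the right side of (4) is at least $H$. Let $\ell$ be the largest power of two not exceeding $n/(4HA_\zeta\iota^2)$. Then

$$\ell>\frac{n}{8HA_\zeta\iota^2}>50H\iota,\qquad \kappa^2<\frac{88A_\zeta\iota^3}{n}.$$

The epochs of length $\ell$ contain $B=\lceil H\iota\rceil$ successive blocks of $\lceil A_\zeta\iota\rceil$ epochs each. A given block has no candidate in $G_\zeta(s)$ at a given state $s$ with probability at most $e^{-\iota}$. There are fewer than $n$ epochs altogether. Hence, with probability at least $1-6Sne^{-\iota}=1-\delta$, (3) always holds and every block has such a candidate at every state.

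On this event, let $g=\max_s[V^*(s)-\varphi(V(s))]\le H$ at the start of a block. Apply Lemma 2.3 in an epoch of that block whose candidate lies in $G_\zeta(s)$. Since $\varphi(V)$ never decreases, at the end of the block

$$\varphi(V(s))\ge V^*(s)-\zeta-\gamma g-2\kappa H\qquad\text{for every }s.$$

After $B$ blocks, therefore,

$$g\le\gamma^BH+H\zeta+2\kappa H^2\le H/n+H\zeta+19H^2\sqrt{A_\zeta\iota^3/n}.$$

Later epochs only increase $V$, and $\varphi(V)\le V\le V^{\boldsymbol\pi}$ by Lemma 2.2. This proves (4).

For the last claim take $\zeta=0$. The failure probabilities are summable, so almost surely (4) holds in all but finitely many runs. Its right side tends to zero, and there are finitely many deterministic joint policies. $\square$

In a communicating MDP, the almost sure conclusion needs no simulator. In each epoch the agents play their candidates during the first $\ell$ visits to a state, and play uniformly at later visits. Uniform play induces an irreducible chain, so every state collects its $\ell$ samples in finite time almost surely.

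### 2.3 Online Best Possible Operator

We now drop all sampling assumptions and charge the team for every step of a single trajectory. The value starts high and decreases, so that it also drives exploration.

Fix an integer $m\ge1$ and step sizes

$$\alpha_n=\frac{3H^2}{3Hm+n},\qquad n\ge0.$$

At each state, agent $i$ stores a value $V(s)$, a credit $c(s)$, a visit count $n(s)$, and an action $a_i(s)$. Initially $V(s)=2H$, $c(s)=H$, $n(s)=0$, and $a_i(s)$ is uniform. At state $s$ the agent plays $a_i(s)$, observes $(r,s')$, increases $n(s)$ by one, and performs

$$c(s)\leftarrow c(s)+r+\gamma V(s')-V(s)+m\alpha_{n(s)}, \tag{5}$$

$$\text{if }c(s)\le0:\qquad V(s)\leftarrow V(s)-\alpha_{n(s)},\quad c(s)\leftarrow H,\quad\text{redraw }a_i(s)\text{ uniformly}. \tag{6}$$

We call (5) and (6) the **online best possible operator**. The tables $V,c,n$ are the same for all agents. So the team discards its joint action all at once and receives a fresh uniform one. Nothing about the discarded action is kept.

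Bad luck can make the team discard an optimal joint action, and $V$ may fall below $V^*$. We show that it stays above a slightly smaller function. For $q\in(0,1)$, define $\lambda$, $U$, and $\theta$ by

$$e^{-\lambda H}=1-q,\qquad U=\max(V^*-H\zeta,0),\qquad e^{-\lambda\theta(s)}=1-\frac{qU(s)}H. \tag{7}$$

These quantities occur only in the analysis, so $q$ may depend on the unknown $A_\zeta$.

**Lemma 2.5.** *We have $0\le\theta\le H$ and $V^*-\theta\le H(\zeta+q)$. For every $\boldsymbol a\in G_\zeta(s)$,*

$$\mathbb E_{s,\boldsymbol a}\,e^{-\lambda(r+\gamma\theta(s')-\theta(s))}\le1. \tag{8}$$

*Proof.* The range of $\theta$ follows from $0\le U\le H$. The inequalities $x\le-\ln(1-x)\le x/(1-x)$ give

$$\theta\ge\frac{qU}{\lambda H}\ge(1-q)U\ge V^*-H\zeta-Hq.$$

Using convexity of the exponential twice,

$$\begin{aligned}e^{-\lambda(r+\gamma\theta(s'))}&\le(1-\gamma)e^{-\lambda Hr}+\gamma e^{-\lambda\theta(s')}\\&\le(1-\gamma)(1-qr)+\gamma\Big(1-\frac{qU(s')}H\Big)=1-\frac qH\big(r+\gamma U(s')\big).\end{aligned}$$

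For $\boldsymbol a\in G_\zeta(s)$, the expectation of $r+\gamma U(s')$ is nonnegative. It is also at least $Q^*(s,\boldsymbol a)-\gamma H\zeta\ge V^*(s)-H\zeta$. It is therefore at least $U(s)$, which gives (8). $\square$

Let $V_t$ denote the value table before step $t$.

**Lemma 2.6.** *With probability at least $1-STe^{-qm/A_\zeta}$, we have $V_t\ge\theta$ for all $t\le T+1$.*

*Proof.* We generate the randomness in advance. Independently for each state $s$ and each $j\ge1$, take a uniform joint action and an infinite i.i.d. sequence of transitions $(r_l,s'_l)$ from that state and action. Call this *draw $j$ at $s$*. Using the draws in order, and the transitions of each draw in order, reproduces the law of the process.

Call a draw *lucky* if its action lies in $G_\zeta(s)$ and

$$H+\sum_{l=1}^u\big(r_l+\gamma\theta(s'_l)-\theta(s)\big)>0\qquad\text{for all }u\ge1. \tag{9}$$

Given an action in $G_\zeta(s)$, the exponential of $-\lambda$ times this sum is a nonnegative supermartingale starting at 1, by (8). By Ville's maximal inequality, (9) fails with probability at most $e^{-\lambda H}=1-q$. So the draws are lucky independently, each with probability at least $q/A_\zeta$. By a union bound, with the stated probability the following holds at every state: among the first $T$ draws, any $m$ consecutive ones include a lucky draw. The rest of the proof is deterministic.

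Suppose that $V\ge\theta$ is first violated at a step $t\le T$, when draw $k\le T$ is discarded at $s$. Let $v_j$ be the value of $V(s)-\theta(s)$ while draw $j$ is held. Let $\beta_j$ be the step size at which draw $j$ is discarded, and put $\beta_0=\alpha_0=H/m$. Define $z_j=v_{j+1}/\beta_j$. Then $z_0\ge m$ and $z_k<0$. For $1\le j\le k$ we have $v_j\ge0$ and $\beta_j\le\beta_{j-1}$, so

$$z_j=v_j/\beta_j-1\ge z_{j-1}-1. \tag{10}$$

Now let draw $j\le k$ be lucky. Suppose $v_j\le m\beta_j$. Then at every use of this draw, $m\alpha_{n(s)}\ge V(s)-\theta(s)$ and $V(s')\ge\theta(s')$. Each increment in (5) is then at least the corresponding summand in (9), so the draw could not have been discarded. Hence $v_j>m\beta_j$, that is, $z_j>m-1$.

If $k\le m$, then (10) gives $z_k\ge m-k\ge0$. If $k>m$, some $j\in\{k-m+1,\dots,k\}$ is lucky, and (10) gives $z_k\ge z_j-(m-1)>0$. Both cases contradict $z_k<0$. $\square$

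Next we bound the temporal-difference errors $X_t=V_t(s_t)-r_t-\gamma V_t(s_{t+1})$ by keeping account of the credit.

**Lemma 2.7.** *If $V_t\ge\theta$ for all $t\le T+1$, then*

$$\sum_{t=1}^TX_t\le7SHm+3SH^2m\ln(1+T)+\frac1H\sum_{t=1}^T(V_t-\theta)(s_t).$$

*Proof.* Fix a state $s$ with $n\ge1$ visits and $D$ discards. Since $0\le V_t\le2H$, we have $X_t\le2H$. The credit is positive before each step, so each reset in (6) adds at most $3H$ to it. The final credit is positive, and hence

$$\sum_{t:s_t=s}X_t\le H+m\sum_{j=1}^n\alpha_j+3HD. \tag{11}$$

Let $e_j$ be $V(s)-\theta(s)$ before the $j$-th visit, and let $e_{n+1}\ge0$ be its final value. We have $1/\alpha_j-1/\alpha_{j-1}=1/(3H^2)$ and $e_1/\alpha_0\le2m$. Summation by parts gives

$$D=\sum_{j=1}^n\frac{e_j-e_{j+1}}{\alpha_j}=\frac{e_1}{\alpha_0}+\sum_{j=1}^n\frac{e_j}{3H^2}-\frac{e_{n+1}}{\alpha_n}\le2m+\sum_{j=1}^n\frac{e_j}{3H^2}.$$

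Insert this into (11), use $\sum_{j=1}^n\alpha_j\le3H^2\ln(1+T)$, and sum over states. $\square$

Discounting cancels the dependence on $V_t$ in Lemma 2.7. Together with Lemmas 2.5 and 2.6, this gives the regret bound.

**Theorem 2.8.** *Fix $m,T\ge1$, $\zeta\ge0$, and $\delta\in(0,1)$, and let $\iota=\ln(3ST/\delta)$. In every MDP and from every initial state, with probability at least $1-\delta$, the online operator satisfies*

$$\mathrm{Reg}(T)\le\min\Big\{\zeta T+\iota\Big(14SH^2m+\frac{2A_\zeta T}{m}\Big),\ \ T+2\iota H\sqrt T\Big\}.$$

*Proof.* Let $\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,\boldsymbol a_t)$. These are martingale differences, each conditionally supported on an interval of length $H$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,

$$\sum_t\xi_t\le H\sqrt{T\iota/2}\le\iota(H^2m+T/m). \tag{12}$$

By definition,

$$\mathrm{Reg}(T)=\sum_t\big[V^*(s_t)-r_t-\gamma V^*(s_{t+1})\big]+\sum_t\xi_t. \tag{13}$$

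The first sum is at most $(1-\gamma)\sum_tV^*(s_t)+H\le T+H$. This proves the second bound. Put $q=A_\zeta\iota/m$. If $q\ge1$, then $T\le qT$, and the first bound follows as well.

Suppose $q<1$. The conclusion of Lemma 2.6 holds with probability at least $1-\delta/3$, and we assume it. With $F_t=V_t-V^*$, the bracket in (13) equals $X_t-F_t(s_t)+\gamma F_t(s_{t+1})$. Each entry of $V$ decreases by at most $2H$ in total. Also $F_1\ge H$ and $F_{T+1}\le2H$. Therefore

$$\sum_tF_t(s_{t+1})\le2SH+\sum_tF_{t+1}(s_{t+1})\le3SH+\sum_tF_t(s_t).$$

Using this, then Lemma 2.7, and then Lemma 2.5,

$$\begin{aligned}\mathrm{Reg}(T)-\sum_t\xi_t&\le3SH+\sum_tX_t-\frac1H\sum_t(V_t-V^*)(s_t)\\&\le13\iota SH^2m+\frac1H\sum_t(V^*-\theta)(s_t)\\&\le13\iota SH^2m+\zeta T+\iota A_\zeta T/m.\end{aligned}$$

Adding (12) completes the proof. $\square$

### 2.4 Best Possible V-Learning

**Best possible V-learning** restarts the online operator on blocks of doubling length, so that $T$ need not be known. Its only parameter is a positive integer $L$, which serves as a guess of $A$.

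> **Algorithm 2: BVL, for each agent $i$.** For $\tau=1,2,4,\dots$:
> 1. Set $m=\lceil\sqrt{L\tau/S}/H\rceil$ and initialize $V,c,n,a_i$ as in Section 2.3.
> 2. For the next $\tau$ steps, play $a_i(s)$ and update by (5) and (6).

Only the tables are reset. The environment continues from its current state.

**Theorem 2.9.** *For each $L\ge1$ and $\zeta\ge0$, with probability at least $1-\delta$, BVL satisfies, for all $T\ge1$,*

$$\mathrm{Reg}(T)\le2\zeta T+200\,H\sqrt{ST}\Big(\sqrt L+\frac{A_\zeta}{\sqrt L}\Big)\ln\frac{3ST}{\delta}.$$

*Proof.* Apply Theorem 2.8 to the block of length $\tau$, conditionally on the past, with failure probability $\delta/(2\tau)$. These probabilities sum to $\delta$. Let $\iota_\tau=\ln(6S\tau^2/\delta)$ and $x=\sqrt{L\tau/S}/H$. If $x\ge1$, then $x\le m\le2x$, and the first bound shows that the regret of the block is at most

$$\zeta\tau+28\iota_\tau H\sqrt{S\tau}\big(\sqrt L+A_\zeta/\sqrt L\big).$$

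If $x<1$, then $\tau\le H\sqrt{S\tau}$, and the second bound gives the same estimate.

Gaps are nonnegative, and the first $T$ steps are covered by the blocks with $\tau\le T$. For these blocks, $\iota_\tau\le2\ln(3ST/\delta)$, $\sum\tau\le2T$, and $\sum\sqrt\tau\le3.5\sqrt T$. Summing proves the theorem. $\square$

A guess within a constant factor of $A$ gives regret $O(H\sqrt{SAT}\ln(3ST/\delta))$ for every $T$, with no lower-order term. Every fixed guess, including $L=1$, gives regret of order $\sqrt T\log T$. In a finite MDP the positive gaps are bounded away from zero. So the fraction of steps with a non-optimal joint action tends to zero almost surely.

## 3 Related Work

**Decentralized teams.** The pairing of random joint candidates with a monotone value update is taken from BQL (Jiang and Lu, 2023). Changing the stored action only on a strict improvement is due to Lauer and Riedmiller (2000) for deterministic environments; see also Marden et al. (2009) for repeated games. Yongacoglu, Arslan and Yüksel (2022) give asymptotic guarantees of team optimality for independent learners.

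Brafman and Tennenholtz (2003) obtain polynomial time by simulating a model-based learner, including variants without a known ordering. Chang, Jafarnia-Jahromi and Jain (2022) and Xu, Bi and Chang (2026) simulate a centralized learner using an agreed ordering. They also treat privately observed rewards, which we do not. Li, Lai and Wang (2026) study agents that are unaware of one another in stateless games. The V-learning of Jin et al. (2021) avoids joint tables but finds equilibria, which need not be optimal for the team.

**Single-agent learning.** Lemma 2.2 is the monotonicity technique of Sidford et al. (2018). The concavity arguments in Lemmas 2.3 and 2.5 play the role of the total-variance bound of Azar, Munos and Kappen (2013). Step sizes enlarged by a factor $H$ follow Jin et al. (2018). The sample size in Theorem 2.4 is the one that centralized Q-learning needs for $\varepsilon$-accurate values (Li et al., 2024). It is a factor $H$ above the centralized minimax rate.

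**Bandits and aspiration levels.** Keeping a random arm until it disappoints is classical for infinitely many arms (Herschkorn, Peköz and Ross, 1996; Berry et al., 1997) and in aspiration learning (Chasparis, Arapostathis and Shamma, 2013). The estimate for (9) is Lundberg's ruin inequality. Liau et al. (2018) treat stochastic bandits in constant space.

Bandits with an unknown fraction of optimal arms exhibit a trade-off like that of Section 4 (Zhu and Nowak, 2020; de Heide et al., 2021; Ji et al., 2026). Our lower bound combines that type of argument with the hard MDPs of Domingues et al. (2021). The schedule of shrinking action sets in Appendix A follows Hadiji (2019) and Zhu and Nowak (2020).

## 4 Optimality

We report no experiments. Instead we compare upper and lower bounds in the standard episodic model. There are $K$ episodes of length $\bar H$, each starting from a fixed distribution. Transitions and rewards may depend on the step $h$. The reward lies in $[0,1]$ and is drawn independently of the next state, given the state, joint action, and step. Let $J(\boldsymbol\pi)$ be the expected return and $J^*$ its maximum. The expected regret is

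$$\mathcal R(K)=KJ^*-\mathbb E[\text{total reward}].$$

### 4.1 Upper Bounds

**Lemma 4.1.** *With $O(S\bar H)$ numbers per agent, BVL achieves*

$$\mathcal R(K)=\tilde O\Big(\sqrt{\bar H^4SK}\,\big(\sqrt L+A/\sqrt L\big)\Big).$$

*Proof.* Concatenate the episodes into one MDP with states $(s,h)$. Set $\gamma=1-1/(2\bar H)$ and multiply the reward at step $h$ by $\gamma^{\bar H-h}$. The next initial state does not depend on the actions. By backward induction, the optimal discounted value at $(s,h)$ is thus

$$\gamma^{\bar H-h}V_h^*(s)+\gamma^{\bar H-h+1}W,$$

where $V_h^*$ is the optimal episodic value and $W$ is the expected optimal discounted value at the start of an episode. Each discounted gap is therefore $\gamma^{\bar H-h}\ge1/2$ times the episodic gap $V_h^*-Q_h^*$. By telescoping, $\mathcal R(K)$ is the expected sum of the episodic gaps. Apply Theorem 2.9 with $S\bar H$ states, $H=2\bar H$, $T=K\bar H$, $\zeta=0$, and $\delta=1/(2T)$. The failure event contributes at most $\bar H$. $\square$

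With more memory, the same agents save a further factor $\sqrt{\bar H}$.

**Lemma 4.2.** *Given $K$ and $L$, agents with no knowledge of their teammates and no shared randomness can achieve*

$$\mathcal R(K)=\tilde O\Big(\sqrt{\bar H^3SK}\,\big(\sqrt L+A/\sqrt L\big)\Big).$$

The proof is in Appendix A.

### 4.2 Unknown Teammates

The term $A/\sqrt L$ cannot be avoided, even with two agents, unlimited memory, and shared randomness.

**Lemma 4.3.** *Let $S\ge6$ and $\bar H\ge3\lceil\log_2S\rceil$. Agent 1 has two actions and agent 2 has $M$ actions, so $A=2M$. Suppose that the learning rule of agent 1, and the law of any shared randomness, do not depend on $M$. If $\mathcal R(K)\le R$ on all instances with $M=1$, then for every $M$ some instance has*

$$\mathcal R(K)\ge c\,\min\{\bar HK,\ \bar H^3SAK/R\},$$

*where $c>0$ is an absolute constant.*

*Proof.* Let $u=\lfloor\bar H/3\rfloor$, and let $d$ be the largest integer with $2^{d+1}+2\le S$. Then $d\ge1$, $2^d\ge S/6$, and $d+1\le u$. We use a waiting state, a binary tree of depth $d$, and two absorbing states called good and bad.

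Agent 1 chooses a step in $\{1,\dots,u\}$ at which to leave the waiting state for the root, with departure forced at step $u$. It then chooses a path to a leaf. There are $n=u2^d\ge2$ such *routes*. At the leaf of route $x$, if agent 2 plays $b$, the next state is good with probability $p(x,b)$ and bad otherwise. The only rewards are 1 per step in the good state during steps $2u+1,\dots,3u$. The expected return is thus $u\,p(x,b)$.

Fix a route $x_0$ and put

$$\eta=\min\Big\{\frac18,\ \frac{u(n-1)M}{32R}\Big\}.$$

In instance 0, let $p(x_0,\cdot)=\frac12+\eta$ and let $p=\frac12$ elsewhere. Agent 2 has no influence here, so the regret is the same as for $M=1$. Let $N_0$ count the episodes that use $x_0$, and let $N_{x,b}$ count those that use $(x,b)$. Then

$$\mathcal R_0=u\eta\,\mathbb E_0[K-N_0]\le R.$$

Hence some pair $(x,b)$ with $x\ne x_0$ has $\mathbb E_0N_{x,b}\le R/(u\eta(n-1)M)$.

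Instance 1 raises this one entry $p(x,b)$ to $\frac12+2\eta$. Then $\mathcal R_1\ge u\eta\,\mathbb E_1N_0$. By the chain rule, the relative entropy between the laws of the full histories is

$$\mathbb E_0N_{x,b}\cdot\Big(-\tfrac12\ln(1-16\eta^2)\Big)\le16\eta^2\,\mathbb E_0N_{x,b}\le\tfrac12.$$

Pinsker's inequality gives $\mathbb E_1N_0\ge\mathbb E_0N_0-K/2$. So $\mathcal R_0+\mathcal R_1\ge u\eta K/2$, and one of the two instances has regret at least

$$\min\Big\{\frac{uK}{32},\ \frac{u^2(n-1)MK}{128R}\Big\}.$$

Finally, $u\ge\bar H/6$ and $n-1\ge uS/12$. $\square$

Lemmas 4.2 and 4.3, with the trivial bound $\mathcal R(K)\le\bar HK$, give the full trade-off.

**Theorem 4.4.** *Let $S\ge6$, $\bar H\ge3\lceil\log_2S\rceil$, and $1\le L\le A$ with $A$ even. Consider learning rules that are not told the other agents' action sets and have regret $\tilde O(\sqrt{\bar H^3SLK})$ when there are two joint actions. Up to logarithmic factors, the smallest worst-case regret that such a rule can have with $A$ joint actions is*

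$$\min\Big\{\bar HK,\ A\sqrt{\bar H^3SK/L}\Big\}.$$

At $L=A$ this is the centralized minimax rate. Identities, shared randomness, and an agreed ordering are therefore worth at most logarithmic factors. At $L=1$ the second term is larger by $\sqrt A$, so no rule can be minimax for small and large teams at once.

## 5 Conclusion

Fully decentralized agents can learn an optimal joint policy from samples, with no uniqueness assumption and with $O(S)$ numbers each. The same memory suffices for $\tilde O(\sqrt T)$ regret along one trajectory of any MDP. In episodic tasks, we have determined the cost of not knowing one's teammates up to logarithms. BVL is a factor $\sqrt{\bar H}$ above that optimum, and we have not determined whether this factor is necessary when memory is independent of $A$.

## Appendix A: A Model-Based Base Algorithm

We prove Lemma 4.2 using the algorithm MVP (Zhang et al., 2024, Algorithm 1 and Theorem 1). Consider an episodic MDP with $S$ states, $B$ actions, and horizon $\bar H$. For every $K'\ge1$, with probability at least $1-\delta$, the regret of MVP over $K'$ episodes is

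$$O\Big(\sqrt{SB\bar H^3K'\log^5(SB\bar HK'/\delta)}\Big).$$

With ties broken by index, MVP is deterministic. It plays a deterministic Markov policy, and recomputes it only after the visit count of some state–action–step triple reaches a power of two.

**Labels.** A *label* is a deterministic Markov joint policy of which each agent stores only its own component. To play a label at $(s,h)$, each agent plays its component there. A list of labels thus defines an episodic MDP whose actions are the positions in the list. If every agent runs MVP on this MDP, then by induction they all select the same position at every step.

**Phases.** We may assume $K\ge2$. Let $\iota=\ln(2S\bar HK^2)$. The phases are indexed by $j=\lfloor\log_2K\rfloor,\dots,1,0$, in that order. Phase $j$ runs MVP, with $\delta=1/K$, for $K_j=\lceil K/2^j\rceil$ episodes. Its list contains $2^jL$ fresh labels, whose entries are drawn privately, independently, and uniformly. It also contains one label saved from each earlier phase.

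To choose the saved label, split the phase into maximal stretches of episodes with a constant policy. Let stretch $b$ have policy $\boldsymbol\pi_b$, length $n_b$, and mean observed return $Z_b$. The team saves the policy $\hat{\boldsymbol\pi}_j$ of the first stretch that maximizes $Z_b-\bar H\sqrt{\iota/n_b}$. Each agent can compute its own component of this policy.

We have $K\le\sum_jK_j\le4K$. The team stops after $K$ episodes. Expected regret is nondecreasing in time, so it suffices to bound the regret of the full schedule.

**One phase.** Let $J_j^*$ be the optimal value of the label MDP in phase $j$. Its number of actions $B_j\le2^jL+\log_2K$ satisfies $B_jK_j=\tilde O(LK)$. Conditioning on the labels and applying the guarantee of MVP,

$$\mathbb E\sum_bn_b\big(J_j^*-J(\boldsymbol\pi_b)\big)=\tilde O\big(\sqrt{\bar H^3SLK}\big). \tag{14}$$

Apply the Azuma–Hoeffding inequality to each of the at most $K^2$ intervals of episodes in the phase. With probability at least $1-2K^2e^{-2\iota}\ge1-1/K$, every stretch satisfies $|Z_b-J(\boldsymbol\pi_b)|\le\bar H\sqrt{\iota/n_b}$. A maximum is at least a weighted average, so on this event

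$$J(\hat{\boldsymbol\pi}_j)\ge\frac1{K_j}\sum_b\Big(n_bJ(\boldsymbol\pi_b)-2\bar H\sqrt{\iota n_b}\Big).$$

There are at most $1+SB_j\bar H(1+\log_2K)$ stretches. By the Cauchy–Schwarz inequality, $\sum_b\bar H\sqrt{\iota n_b}=\tilde O(\sqrt{\bar H^3SLK})$. The failure event costs at most $\bar H/K$ in expectation. Hence there is a number $R=\tilde O(\sqrt{\bar H^3SLK})$ that, for every $j$, bounds (14) and satisfies

$$\mathbb E\big[J_j^*-J(\hat{\boldsymbol\pi}_j)\big]\le R/K_j. \tag{15}$$

**All phases.** Let $j_0$ be the smallest phase index with $2^{j_0}L\ge A\iota$. If there is none, then $K<2A\iota/L$, and the trivial bound $\bar HK$ proves the lemma.

For $j\ge j_0$, the fresh labels contain an optimal joint action at every $(s,h)$, except with probability at most $S\bar He^{-\iota}\le1/K$. So $\mathbb E[J^*-J_j^*]\le\bar H/K$.

For $j<j_0$, the list contains $\hat{\boldsymbol\pi}_{j_0}$, and minimality of $j_0$ gives $2^{j_0}<2A\iota/L$. By (15),

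$$\mathbb E[J^*-J_j^*]\le\frac{\bar H}K+\frac R{K_{j_0}}\le\frac{\bar H}K+\frac{2RA\iota}{LK}.$$

The regret of phase $j$ is at most $R+K_j\,\mathbb E[J^*-J_j^*]$. Summing over phases,

$$\mathcal R(K)\le(1+\log_2K)(R+\bar H)+\frac{8RA\iota}{L}=\tilde O\Big(\sqrt{\bar H^3SK}\,\big(\sqrt L+A/\sqrt L\big)\Big).\qquad\square$$

## Appendix B: Ties Between Optimal Joint Policies

Jiang and Lu suggest handling ties by adding a small random reward $\hat r(s,s')$. This does not remove their uniqueness assumption in general.

Let two agents have actions $\{1,2\}$. From the initial state $s_0$, the team moves to a rewarding absorbing state if their actions differ, and to a worthless one otherwise. The joint actions $(1,2)$ and $(2,1)$ have the same transition law, so they remain tied under every perturbation $\hat r(s,s')$. The limiting tables of BQL then satisfy $Q_i(s_0,1)=Q_i(s_0,2)$ for both agents. If both choose the first maximizer, they play $(1,1)$ and fail.

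Updates (2) and (6) avoid this problem because they keep or replace all components of a joint action together.
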